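\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\Pcal}{\mathcal P}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\mathsf G}
\newcommand{\TV}{\operatorname{TV}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Eliminating Conditional Queries One at a Time:\\
A Short Proof of the Quadratic Adaptivity Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An evaluator who sees each response before choosing the next test may need far
fewer tests than one who commits to all of them at the start. For hypothesis
testing with conditional queries on $N$ outcomes, \citet{xu2026} proved that the
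two evaluators can solve the same problems, and that at error $\eps$ the largest
ratio between their query complexities is $\Theta_\eps(N^2)$. We give short,
self-contained proofs of these results at full strength. For the upper bound, we
show that a batch of $3\binom N2$ random pair queries deletes one adaptive query
with probability at least $3/4$ and leaves the output law unchanged. A finite
induction then simulates any $T$ adaptive queries within total variation $\rho$
from $6\binom N2(T+\log(1/\rho))$ non-adaptive pair queries. For the lower bound,
we exchange the last two items of a ranking and apply a union bound. The
impossibility half of the learnability criterion follows from uniform continuity
on a cube. The proofs need no exact sampler, time reversal, stopping time,
exponential-moment calculation, or KL divergence.
\end{abstract}

\section{Introduction}

The tests in an evaluation can be written down beforehand, or they can be chosen
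one after another in the light of the responses. The conditional-query model
makes it possible to measure what the second option saves. The system under
evaluation is an unknown distribution $P$ on $N$ outcomes. A test is a set $A$ of
outcomes, and its response is a sample from $P(\cdot\mid A)$. The evaluator must
decide which of two given classes contains $P$.

\citet{xu2026} answered two questions about this model. First, two classes can be
distinguished with vanishing error exactly when their pairwise conditional
probabilities are uniformly separated, whether or not the tester is adaptive.
Second, giving up adaptivity multiplies the number of queries by
$\Theta_\eps(N^2)$ in the worst case. The upper bound comes from a stronger
theorem, which simulates the whole transcript of any adaptive policy. Xu proves it
by running an exact sampler on an infinite stream, finding the law of its running
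time, and bounding an exponential moment across rounds. The lower bound rests on
KL estimates for a four-block family. Our purpose is to obtain the same
conclusions with less work.

Conditional queries were introduced in distribution testing by
\citet{chakraborty2013} and \citet{canonne2015}. Their non-adaptive form is
studied by \citet{kamath2019} and \citet{kamath2026}. For the task of learning all
conditional laws to constant accuracy, \citet{chierichetti2026} show that
$O(N\log N)$ adaptive queries suffice while $\Omega(N^2\log N)$ non-adaptive
queries are necessary. The only earlier proofs that we know of the theorems below
are those of \citet{xu2026}. Like Xu, we use the pair update from the sampler of
\citet{fotakis2022}, which is an instance of coupling from the past
\citep{propp1996}. Other borrowed ideas are credited where they occur, and the
appendix compares the proofs.

We make three simplifications.
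\begin{itemize}

\item \textbf{Learnability by continuity.}
The acceptance probability of a tester extends continuously to the closed cube of
pairwise probabilities. This observation replaces a stability inequality for
events and a coupling of adaptive transcripts.

\item \textbf{Simulation by query elimination.}
We pass the first response of the policy through a random map that preserves its
law. The map is usually constant, and then the query can be dropped. One induction
gives both the accuracy and the cost of the simulation.

\item \textbf{Tightness from rankings.}
When the masses decay geometrically, a query almost always returns its heaviest
point. The order of the two lightest points then affects the likely response to
just one query. A single construction covers every $N\ge4$.

\end{itemize}

Each bound is at least as strong as its counterpart in \citet{xu2026}. All proofs
are given in full in Sections~\ref{sec:learnability}--\ref{sec:lower}.

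\section{Problem Setup}
\label{sec:setup}

We use the model of \citet{xu2026}. Throughout, $\mathcal X=\{1,\ldots,N\}$ with
$N\ge2$, $M:=\binom N2$, and $\log$ is the natural logarithm.

\paragraph{Queries and testers.}
Let $\Delta_+(\mathcal X)$ be the set of full-support distributions on
$\mathcal X$, and let $\Pcal_0,\Pcal_1$ be arbitrary nonempty subsets of it. A
query is a nonempty set $A\subseteq\mathcal X$, and its response is a fresh sample
from $P_A:=P(\cdot\mid A)$. A pair query has $|A|=2$. An \emph{adaptive} policy
chooses each query from its private coins and the previous responses. A
\emph{non-adaptive} policy chooses all queries from its coins alone. The
transcript $H_T=(A_1,X_1,\ldots,A_T,X_T)$ lists the queries and responses, and
$\mathsf L_P(\cdot)$ denotes a law when the unknown distribution is $P$. A tester
is a policy together with a possibly randomized decision $\widehat b\in\{0,1\}$.

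\paragraph{Risk and the adaptivity gap.}
The error of a tester is $\max_b\sup_{P\in\Pcal_b}\Pr_P(\widehat b\ne b)$. Its
infima over adaptive and non-adaptive $T$-query testers are $R_T^{\mathrm{ad}}$
and $R_T^{\mathrm{na}}$. Both are nonincreasing in $T$ and equal $1/2$ at $T=0$,
and $R_T^{\mathrm{ad}}\le R_T^{\mathrm{na}}$. For $\eps\in(0,1/2)$, let
$T_{\mathrm{ad}}^\star(\eps)$ and $T_{\mathrm{na}}^\star(\eps)$ be the least $T$
at which the respective risk is at most $\eps$, or $\infty$ if there is none. The
worst-case adaptivity gap is
\[
\Gap_N(\eps):=\sup\frac{T_{\mathrm{na}}^\star(\eps)}{T_{\mathrm{ad}}^\star(\eps)},
\]
where the supremum is over all $(\Pcal_0,\Pcal_1)$ with
$T_{\mathrm{ad}}^\star(\eps)<\infty$.

\paragraph{Standard facts.}
We use the convexity of total variation and its description by couplings. The only
other outside result is the inequality of \citet{hoeffding1963}: if $\bar X$ is
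the mean of $r$ independent Bernoulli$(p)$ variables and $\gamma>0$, then each of
$\Pr(\bar X\ge p+\gamma)$ and $\Pr(\bar X\le p-\gamma)$ is at most
$e^{-2r\gamma^2}$. In particular, if a tester has error at most $1/2-\gamma$, then
the majority vote of $r$ independent runs has error at most $e^{-2r\gamma^2}$.

\section{Characterization of Learnability by Continuity}
\label{sec:learnability}

This section determines when the risk tends to zero. The key point is that every
response probability is a uniformly continuous function of the pairwise ones.

\paragraph{Pairwise coordinates and the criterion.}
For $i\ne j$, put $\theta_{ij}:=P(i)/(P(i)+P(j))$, so that
$\theta_{ji}=1-\theta_{ij}$. Define
\[
\Theta(P):=(\theta_{ij})_{i<j}\in[0,1]^M,
\qquad
\Delta:=\inf_{P\in\Pcal_0,\,Q\in\Pcal_1}\|\Theta(P)-\Theta(Q)\|_\infty .
\]

\begin{theorem}[Learnability criterion]
\label{thm:learnability}
If $\Delta=0$, then $R_T^{\mathrm{ad}}=R_T^{\mathrm{na}}=1/2$ for every $T$. If
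$\Delta>0$, then for every $\eps\in(0,1/2)$,
\[
T_{\mathrm{na}}^\star(\eps)\le
M\left\lceil\frac{2}{\Delta^2}\log\frac{2M}{\eps}\right\rceil .
\]
Hence the conditions $\Delta>0$, $R_T^{\mathrm{na}}\to0$, and
$R_T^{\mathrm{ad}}\to0$ are equivalent.
\end{theorem}

\paragraph{Sufficiency: estimate every pair.}
This direction follows \citet{xu2026}. Suppose $\Delta>0$, query each pair
$r=\lceil2\Delta^{-2}\log(2M/\eps)\rceil$ times, and let $\widehat\Theta$ be the
vector of empirical frequencies. Output $0$ exactly when some $P'\in\Pcal_0$ has
$\|\widehat\Theta-\Theta(P')\|_\infty<\Delta/2$. By the triangle inequality, the
output is correct whenever $\|\widehat\Theta-\Theta(P)\|_\infty<\Delta/2$. By
Hoeffding's inequality, this fails with probability at most
$2Me^{-r\Delta^2/2}\le\eps$.

\paragraph{Necessity: pass to the closed cube.}
Since $P(j)/P(i)=1/\theta_{ij}-1$, every $i\in A$ satisfies
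\[
P_A(i)=\Biggl(1+\sum_{j\in A\setminus\{i\}}
\Bigl(\frac1{\theta_{ij}}-1\Bigr)\Biggr)^{-1}.
\]
Read $1/0$ as $\infty$ and $1/\infty$ as $0$. Each summand is then a continuous
map from $[0,1]^M$ to $[0,\infty]$, so the right-hand side is a continuous map
from $[0,1]^M$ to $[0,1]$.

Fix an adaptive $T$-query tester. Its probability of outputting $1$ is a finite
sum, over transcripts, of products $\prod_tP_{A_t}(X_t)$ with coefficients that do
not depend on $P$. It therefore equals $h(\Theta(P))$ for a function $h$ that is
continuous, and hence uniformly continuous, on $[0,1]^M$. The error probabilities
under $P\in\Pcal_0$ and $Q\in\Pcal_1$ add up to $1+h(\Theta(P))-h(\Theta(Q))$. If
$\Delta=0$, this sum comes arbitrarily close to $1$, so the tester has error at
least $1/2$. This proves Theorem~\ref{thm:learnability}.\qed

\section{Non-Adaptive Simulation by Query Elimination}
\label{sec:upper}

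Suppose that a procedure is about to query $A$, and that $F:A\to A$ is a random
map preserving $P_A$. The procedure may replace its response $Z$ by $F(Z)$ without
changing its output law. If $F$ happens to be constant, it then has no need to make
the query. We build from pair samples a map that is usually constant, and we repeat
this step until the samples run out.

\begin{theorem}[Transcript simulation]
\label{thm:upper}
Let $\pi$ be a randomized adaptive policy making $T\ge1$ queries, and let
$\rho\in(0,1)$. Some randomized non-adaptive procedure makes at most
$6M\bigl(T+\log(1/\rho)\bigr)$ pair queries and outputs a transcript
$\widetilde H_T$ with
\[
\TV\bigl(\mathsf L_P(\widetilde H_T),\mathsf L_P(H_T^\pi)\bigr)\le\rho
\qquad\text{for every }P\in\Delta_+(\mathcal X).
\]
In particular, using $\widetilde H_T$ in place of $H_T^\pi$ adds at most $\rho$ to
the error of any decision rule.
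\end{theorem}

\paragraph{Construction.}
A \emph{batch} consists of $3M$ independent uniformly random pairs
$E_1,\ldots,E_{3M}$ and their responses $Y_s\sim P_{E_s}$. A batch and a nonempty
set $A$ define a map $F:A\to A$ as follows. Place a token on each point of $A$.
For $s=1,\ldots,3M$ in turn, if $E_s\subseteq A$, move all tokens lying in $E_s$
to $Y_s$. Let $F(x)$ be the final position of the token that started at $x$. Each
move is the pair update of \citet{fotakis2022}.

\paragraph{Step 1: the map preserves $P_A$ and is usually constant.}
The merging probability in the next proof was observed by \citet{xu2026}. The
potential $\varphi$ is a classical one for the coalescent of \citet{kingman1982}.

\begin{lemma}[One batch]
\label{lem:batch}
If $Z\sim P_A$ is independent of the batch, then $F(Z)\sim P_A$. Moreover, $F$ is
constant with probability at least $3/4$.
\end{lemma}

\begin{proof}
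Follow the token that starts at $Z$. Its position before move $s$ is independent
of $(E_s,Y_s)$; suppose that this position has law $P_A$. Given
$E_s=e\subseteq A$, and given that the token lies in $e$, its position has law
$P_e$, and so does the new position $Y_s$. In all other cases the token stays put.
Thus every move preserves the law $P_A$.

Let $K$ be the number of occupied points. When $K=k$, a move lowers $K$ by one if
both points of $E_s$ are occupied, which has probability $\binom k2/M$, and
otherwise leaves $K$ unchanged. Put $\varphi(k):=(k-1)/(k+1)$. The expected
decrease of $\varphi(K)$ in this move is
\[
\frac{k(k-1)}{2M}\cdot\frac{2}{k(k+1)}=\frac{\varphi(k)}{M}.
\]
After $3M$ moves, therefore, $\mathbb E\,\varphi(K)\le(1-1/M)^{3M}\le e^{-3}$.
Since $\varphi(1)=0$ and $\varphi(k)\ge1/3$ for $k\ge2$, we get
$\Pr(K\ge2)\le3e^{-3}<1/4$.
\end{proof}

\paragraph{Step 2: induction on the number of batches.}
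A \emph{$T$-query procedure} makes $T$ adaptive queries and outputs an element of
some finite set. A \emph{simulator} is a randomized rule whose only access to $P$
is through independent batches.

\begin{lemma}[Query elimination]
\label{lem:elimination}
Let $n,T\ge0$. Every $T$-query procedure $\Rcal$ has a simulator that uses $n$
batches and whose output law is within $4^{T-1}2^{-n}$ of that of $\Rcal$ in total
variation, for every $P\in\Delta_+(\mathcal X)$.
\end{lemma}

\begin{proof}
We use induction on $n$, for all $T$ at once. If $T=0$, then $\Rcal$ is its own
simulator. If $n=0$ and $T\ge1$, the bound is at least $1$ and any output will do.
Now let $n,T\ge1$. The simulator can toss the coins of $\Rcal$ itself, so by
convexity we may assume that $\Rcal$ is deterministic. Let $A$ be its first query.

For a map $f:A\to A$, let $\Rcal_f$ be the procedure that queries $A$, receives
$Z$, and then behaves as $\Rcal$ would on the response $f(Z)$. This is a $T$-query
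procedure. If $f$ is constant, we omit the first query and obtain a $(T-1)$-query
procedure.

Compute $F$ from $A$ and the first batch. By Lemma~\ref{lem:batch}, the output law
of $\Rcal$ is the mixture of the output laws of the $\Rcal_f$ with weights
$\Pr(F=f)$. On the other $n-1$ batches, run the simulator for $\Rcal_F$ given by
the induction hypothesis. By convexity, the total variation error is at most
\begin{align*}
&\Pr(F\text{ constant})\,4^{T-2}2^{1-n}
+\Pr(F\text{ not constant})\,4^{T-1}2^{1-n}\\
&\qquad\le 4^{T-2}2^{1-n}+\tfrac14\cdot4^{T-1}2^{1-n}
=4^{T-1}2^{-n}.\qedhere
\end{align*}
\end{proof}

Apply Lemma~\ref{lem:elimination} to the procedure that runs $\pi$ and outputs its
transcript, with $n=2T-2+\lceil\log_2(1/\rho)\rceil$. The error is at most $\rho$.
The batches contain $3Mn\le6M(T+\log(1/\rho))$ pairs, all drawn before any
response is seen. This proves Theorem~\ref{thm:upper}.\qed

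\begin{corollary}[Upper bound on the gap]
\label{cor:upper}
Fix $\eps\in(0,1/2)$. Whenever $T_{\mathrm{ad}}^\star(\eps)<\infty$, there is a
non-adaptive tester with error at most $\eps$ that makes
$O_\eps(N^2)\cdot T_{\mathrm{ad}}^\star(\eps)$ queries, all of them pairs. Hence
$\Gap_N(\eps)=O_\eps(N^2)$, and this bound persists if both testers may query only
pairs.
\end{corollary}

\begin{proof}
Let $T=T_{\mathrm{ad}}^\star(\eps)\ge1$ and $\gamma=(1-2\eps)/4$. Since
$R_T^{\mathrm{ad}}\le\eps<1/2-\gamma$, some $T$-query tester has error at most
$1/2-\gamma$. The majority vote of $r=\lceil\log(2/\eps)/(2\gamma^2)\rceil$ runs
has error at most $\eps/2$. Simulate it by Theorem~\ref{thm:upper} with
$\rho=\eps/2$, using at most $6M(rT+\log(2/\eps))$ pair queries.
\end{proof}

\section{A Matching Lower Bound from Rankings}
\label{sec:lower}

We keep the plan of \citet{xu2026}: the label is hidden in a light pair, and two
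fixed queries reveal where that pair is. We carry it out with distributions whose
responses are nearly deterministic, so that no divergence has to be estimated.
Related devices appear in lower bounds for learning choice models:
\citet[Section~6]{chierichetti2023} use rankings in which the winner of one set is
hidden from other queries, and \citet{chierichetti2026} use widely separated
weights.

\paragraph{Construction of the ranking family.}
Let $m\ge2$ and $N\ge2m$. Choose disjoint sets $U=\{u_1,\ldots,u_m\}$ and
$V=\{v_1,\ldots,v_m\}$ in $\mathcal X$, read their indices modulo $m$, and write
$B_{jk}:=\{u_j,v_k\}$. For each $(j,k)$, rank $\mathcal X$ in two ways:
\[
\begin{aligned}
b=0:&\qquad u_{j+1},\ v_{k+1},\ \ldots,\ u_j,\ v_k,\\
b=1:&\qquad u_{j+1},\ v_{k+1},\ \ldots,\ v_k,\ u_j.
\end{aligned}
\]
The dots stand for the other $N-4$ points in increasing order. Put
$\eta:=1/(3m^2)$. Let $P_{b,j,k}$ give the $i$-th point of ranking $b$ a mass
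proportional to $\eta^i$, and let $\Pcal_b:=\{P_{b,j,k}:1\le j,k\le m\}$. Call the
earliest point of $A$ in the ranking the \emph{leader} of $A$. For every query $A$,
\begin{equation}
\Pr(\text{the response is the leader of }A)
\ge\frac1{1+\eta+\eta^2+\cdots}=1-\eta .
\label{eq:leader}
\end{equation}

\begin{theorem}[Quadratic lower bound]
\label{thm:lower}
For every $\eps\in(0,1/2)$, with $r_\eps:=\lceil8\log(1/\eps)\rceil$, these
classes satisfy
\[
T_{\mathrm{ad}}^\star(\eps)\le3r_\eps,
\qquad
\tfrac34(1-2\eps)m^2\le T_{\mathrm{na}}^\star(\eps)\le(m^2+2)r_\eps .
\]
Taking $m=\lfloor N/2\rfloor$ gives $\Gap_N(\eps)=\Omega_\eps(N^2)$ for all
$N\ge4$.
\end{theorem}

\paragraph{Step 1: three leaders determine the label.}
The leaders of $U$ and $V$ are $u_{j+1}$ and $v_{k+1}$, which identify $B_{jk}$.
The leader of $B_{jk}$ identifies $b$. An adaptive tester makes these three
queries in turn and treats each response as the leader. By \eqref{eq:leader}, its
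error is at most $3\eta\le1/4$. A non-adaptive tester achieves the same error by
querying $U$, $V$, and all $m^2$ pairs $B_{jk}$, and reading only the three
responses that it needs. In both cases the majority vote of $r_\eps$ runs has
error at most $e^{-r_\eps/8}\le\eps$.

\paragraph{Step 2: a non-adaptive tester misses the hidden pair.}
Fix a non-adaptive $T$-query tester. Its list of queries contains at most $T$ of
the $m^2$ pairs, so some $B_{jk}$ is on the list with probability at most $T/m^2$.
Every $A\ne B_{jk}$ has the same leader in the two rankings for $(j,k)$, because
$A$ is a singleton or contains a point outside $B_{jk}$. By \eqref{eq:leader}, the
responses to $A$ under $P_{0,j,k}$ and $P_{1,j,k}$ can be coupled to agree with
probability at least $1-\eta$.

Run the tester under these two distributions with the same coins, coupling the
responses in this way, independently across queries. The two outputs differ with
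probability at most $T/m^2+T\eta$. When they agree, one of them is wrong. Therefore
\begin{equation}
2R_T^{\mathrm{na}}\ge1-\frac T{m^2}-T\eta .
\label{eq:risk}
\end{equation}
Since $\eta=1/(3m^2)$, the bound $R_T^{\mathrm{na}}\le\eps$ forces
$T\ge\frac34(1-2\eps)m^2$. This proves Theorem~\ref{thm:lower}.\qed

\medskip
Together with Corollary~\ref{cor:upper}, this gives
\[
\Gap_N(\eps)=\Theta_\eps(N^2).
\]

\section{Scope and Limitations}

Apart from the constants and the choice of hard family, the theorems are those of
\citet{xu2026}; the contribution here is their proofs. The assumptions are also
the same: the distribution is fixed and has full support, conditional samples are
exact, and only queries are counted.

Xu's longer route gives some side information that ours does not. It bounds
$\TV(P_A,Q_A)$ explicitly by $(|A|-1)\|\Theta(P)-\Theta(Q)\|_\infty$, and it finds
the exact law of the coalescence time. Neither fact is part of the three theorems.
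We have not tried to optimize the constants.

\subsection*{AI use statement}

The proofs and text of this paper were produced by an AI system.

\subsection*{Reproducibility statement}

Sections~\ref{sec:setup}--\ref{sec:lower} contain every definition and proof. They
use no lemma of \citet{xu2026} and do not depend on the appendix.

\appendix

\section*{Comparison with the Original Proofs}

\paragraph{Learnability.}
The sufficiency argument is Xu's, with the constant $2$ in place of $8$. For
necessity, Xu writes total variation as a sum of $2\times2$ determinants, bounds
that sum, and couples the adaptive transcripts round by round. Continuity on the
closed cube replaces all three steps. The formula for $P_A(i)$ in terms of ratios
is standard and is used, for example, by \citet{chierichetti2026}.

\paragraph{Simulation.}
The uniformly random pairs, the merging probability, and the deduction of
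Corollary~\ref{cor:upper} are Xu's. Once its recursion is unrolled, our simulator
is a batched form of the sampler of \citet{fotakis2022}, so we do not claim a new
sampling method. Composite maps that are often constant are used by
\citet{wilson2000}. Checking a recursive sampler against a true oracle is the
principle of local correctness of \citet{huber2017}.

The saving comes from applying the induction to the whole adaptive procedure, with
a fixed supply of samples. Xu's proof establishes exactness by a limit, reverses
time, decomposes the coalescence time into geometric variables, bounds their
exponential moments, restarts the stream at stopping times, iterates the moment
bound, and couples the finite stream to the infinite one. One potential identity
and Lemma~\ref{lem:elimination} take the place of these steps. The budget falls
from $\lceil8M(T+\log(1/\rho))\rceil$ to $6M(T+\log(1/\rho))$.

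\paragraph{Lower bound.}
The averaging over $m^2$ candidate pairs is Xu's. The ranking family removes the
likelihood-ratio and normalization estimates, the KL chain rule, Pinsker's
inequality, and the separate treatment of $N$ not divisible by $4$. At $N=4m$, each
of the three bounds in Theorem~\ref{thm:lower} is at least as strong as the one
proved for Xu's family.

The coupling also gives the non-adaptive lower bound for Xu's family itself. There
the two distributions indexed by $(j,k)$ coincide outside a pair $B_{jk}$ of mass
at most $m^{-4}/(m-1)$, and every other point has mass at least $1/(16(m-1))$.
Under either label, the response to a query $A\not\subseteq B_{jk}$ thus avoids
$B_{jk}$ with probability at least $1-16m^{-4}$, and given that it does, its law is
the same for both labels. Singleton queries reveal nothing. Hence \eqref{eq:risk}
holds with $\eta$ replaced by $16m^{-4}\le4m^{-2}$, which gives
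$T_{\mathrm{na}}^\star(\eps)\ge(1-2\eps)m^2/5$.

\end{document}
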